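# On-line Learning with Loss Constraints: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold, Littlestone and Long showed that their Standard Constraint Satisfier meets a constraint on the numbers of false positive and false negative mistakes whenever any on-line learner can. We prove their four-way equivalence using one simulation and one invariant. The proof needs no induction on the target class and builds no adversary strategy, and it applies to infinite domains as well.

We also give short derivations of their principal bounds in terms of the size of the class.

## 1 Introduction

In this paper we simplify the analysis of on-line learning under mistake constraints, an extension of the mistake-bound model [Lit88] due to Helmbold, Littlestone and Long [HLL00]. A learner knows a class $F$ of functions from $X$ to $\{0,1\}$, but not the target $f\in F$. Trial $t$ has three steps:

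1. An instance $x_t\in X$ is presented.
2. The learner predicts a bit.
3. The label $f(x_t)$ is revealed.

The learner must keep the pair $(M_+,M_-)$, which counts its false positives and false negatives, inside a prescribed set $C$. The main theorem of [HLL00], their Theorem 1, says that a single algorithm, *SCS*, does so whenever this is possible. It also gives two other equivalent conditions. One looks a single trial ahead, and the other looks only at runs in which every prediction is wrong.

The original proof carries all four conditions through an induction on $|F|$. Within that induction, one implication is proved by recursively constructing an adversary. Another is proved by locating the first mistake of *SCS* and matching the rest of the run with a fresh run on a subclass. Each use of the induction hypothesis requires checking that the subclass is non-empty and strictly smaller and that the remaining constraint is satisfiable.

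Our observation is that the first of these implications has a direct proof. An algorithm that is safe on runs consisting entirely of mistakes becomes safe on all runs if it forgets the trials it gets right. Once this implication is known for all classes, the one-trial condition is an invariant of *SCS*, and the theorem follows. The induction on $|F|$, the recursive adversary and the restart argument all disappear, and so do the finiteness hypotheses.

The ingredients are old. Forgetting correct trials is the standard conversion to a conservative, or mistake-driven, learner (see [Lit89, LM97]). Maintaining a safe position is the usual way to win a closed game [GS53]. From [HLL00] we keep the priming of an algorithm with one example, and the reading of the prediction rule at a mistake. Our contribution is to combine them so that nothing else is needed.

We know of no other proof of the full equivalence. The closest later work treats particular constraints by means of mistake trees, following [Lit88]. Raman, Subedi, Raman and Tewari [RSRT24, Lemma 5] and Balcan, Blum, Fragkia, Li and Sharma [BBF+26] consider a budget on one kind of mistake, and Zhang and Chaudhuri [ZC16] trade mistakes against abstentions. These papers also allow infinite classes. Each defines a family of trees and an associated dimension, and analyzes an algorithm built on that dimension. The dimensions carry combinatorial information that we do not seek, and our proof uses none of them.

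Section 2 proves the main theorem (Theorem 1) from the definitions. The remaining results are applications. We finish Section 2 by finding which constraints can be met for all classes of a given size. In Section 3 we recover the closed-form bounds for a linear loss, replacing the estimates of [HLL00, Lemma 20 through Theorem 26] with two uses of Bernoulli's inequality.

## 2 General Constraints

In this section we analyze the two algorithms of [HLL00].

### 2.1 Definitions and Notation

An *algorithm* is a deterministic rule $A$ that gives a prediction $A(L,x)\in\{0,1\}$ from a list $L$ of past labeled examples and an instance $x$. A *run* is determined by a target and a finite, possibly empty, sequence of instances.

A *constraint* is a set $C$ of pairs of non-negative integers. A run *satisfies* $C$ if its mistake counts $(M_+,M_-)$ lie in $C$. An algorithm *guarantees $C$ on $F$* if all its runs with targets in $F$ satisfy $C$, and $\mathrm{EGuar}(C,F)$ means that some algorithm does so. This is vacuously true for $F=\emptyset$, and it remains true when $F$ is replaced by a subclass.

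Put
$$F[x,y]=\{f\in F: f(x)=y\},$$
$$C^0=\{(i,j): i,j\ge0,\ (i+1,j)\in C\},\qquad C^1=\{(i,j): i,j\ge0,\ (i,j+1)\in C\}.$$
Thus $C^y$ is the constraint left for later trials after a mistake on an example with label $y$. In [HLL00] these three sets are written $F\cap VAL_y(x)$, $ADJ(C,1,0)$ and $ADJ(C,0,1)$.

During a run we start with $(C_1,F_1)=(C,F)$. If trial $t$ has label $y$, then $F_{t+1}=F_t[x_t,y]$, while $C_{t+1}=C_t^y$ after a mistake and $C_{t+1}=C_t$ otherwise. The target always lies in $F_t$, and the first $t-1$ trials satisfy $C$ exactly when $(0,0)\in C_t$.

A constraint is *allowed* if it is finite and downward closed. An allowed constraint is non-empty ("satisfiable" in [HLL00]) exactly when it contains $(0,0)$.

### 2.2 Algorithms *SCS* and *CCS*

We first recall the Standard Constraint Satisfier.

**Algorithm SCS.** Given $x_t$, $SCS(C,F)$ makes two tests: whether $\mathrm{EGuar}(C_t^0,F_t[x_t,0])$ holds, and whether $F_t[x_t,1]\neq\emptyset$. It predicts 1 if both succeed, and 0 if either fails. □

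The next result is [HLL00, Theorem 1], without the assumptions that $X$ is finite and $C$ is allowed. In (b) we have moved the negation in the original wording through the quantifiers.

**Theorem 1** *Let $F$ be a non-empty class over a domain $X$, and let $C$ be a constraint containing $(0,0)$. These four statements are equivalent:*

*(a)* $\mathrm{EGuar}(C,F)$.

*(b) Some algorithm satisfies $C$ on each run, with target in $F$, in which it errs in every trial.*

*(c) For each $x\in X$ there is a $y\in\{0,1\}$ such that* $\mathrm{EGuar}(C^y,F[x,y])$.

*(d) $SCS(C,F)$ guarantees $C$ on $F$.*

**Proof** The implications (d) ⇒ (a) ⇒ (b) are immediate.

(b) ⇒ (c). Let $A$ be as in (b). Given $x$, let $y$ be the opposite of $A$'s prediction on $x$ from the empty history. Define a learner $B$ that keeps a list $L$, initially containing just $(x,y)$. On an instance $z$ it predicts $A(L,z)$, and it appends the labeled example to $L$ exactly when this prediction is wrong.

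Suppose the target lies in $F[x,y]$. Then $L$ is always labeled by the target, and $A$ mispredicts each entry of $L$ from the entries before it. By (b), the run of $A$ on $L$ satisfies $C$. The first entry has label $y$ and the others are precisely the mistakes of $B$. Hence $B$ guarantees $C^y$ on $F[x,y]$.

(c) ⇒ (d). We show that every run of $SCS(C,F)$ with target in $F$ maintains the invariant
$$(0,0)\in C_t\quad\text{and}\quad (C_t,F_t)\text{ satisfies (c)}.$$
It holds for $t=1$. A correct prediction preserves it, since the constraint is unchanged and the class can only shrink.

After a mistake in trial $t$ we have $\mathrm{EGuar}(C_{t+1},F_{t+1})$. Indeed, if the label was 0, this is the first test, which succeeded. If the label was 1, the target witnesses the second test, so the first test failed, and (c) at $x_t$ gives $\mathrm{EGuar}(C_t^1,F_t[x_t,1])$. Since $F_{t+1}$ contains the target, the guarantee applied to the empty run gives $(0,0)\in C_{t+1}$. The implications (a) ⇒ (b) ⇒ (c), applied to $(C_{t+1},F_{t+1})$, restore the rest of the invariant.

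Thus $(0,0)\in C_t$ for all $t$, which is (d). □

Our conventions lose nothing in the setting of [HLL00], where $X$ and $C$ are finite. Infinite runs may be admitted: if all finite prefixes satisfy $C$, the mistake counts are eventually constant and the whole run satisfies $C$. Algorithms may also be required to be computable: $B$ is computable if $A$ is, and $SCS(C,F)$ has only finitely many states $(C_t,F_t)$.

We turn to applications, taking $C$ to be allowed from here on. Let $\mathrm{LFail}(C)$ be the least size of a class $F$ for which $\mathrm{EGuar}(C,F)$ fails. A finite class is *amply splittable* if, for each subclass $F'$ and each integer $0<k<|F'|$, some $x$ has $|F'[x,0]|=k$. Subclasses inherit this property, and the $n$ coordinate functions on $\{0,1\}^n$ are an example of size $n$.

Let
$$W(C)=\sum_{(i,j)\in C}\binom{i+j}{i}$$
be the number of binary words whose numbers of 0s and 1s form a pair in $C$. Separating the empty word and sorting the others by their first letter gives
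$$W(C)=1+W(C^0)+W(C^1)\qquad(C\ne\emptyset).\tag{1}$$
This count determines LFail.

**Theorem 2** *If $|F|\le W(C)$, then* $\mathrm{EGuar}(C,F)$*. The converse holds when $F$ is amply splittable. Consequently* $\mathrm{LFail}(C)=W(C)+1$.

**Proof** We use induction on $W(C)$. Both implications are clear if $F$ or $C$ is empty, so suppose neither is.

If $|F|\le W(C)$, then by (1) each $x$ has a label $y$ with $|F[x,y]|\le W(C^y)$. By induction, (c) holds.

If $|F|>W(C)$ and $F$ is amply splittable, then by (1) we can choose $x$ with $|F[x,0]|=W(C^0)+1$, and this leaves $|F[x,1]|>W(C^1)$. By induction, (c) fails.

Theorem 1 finishes both cases. □

In particular, $\mathrm{LFail}(\emptyset)=1$, and otherwise
$$\mathrm{LFail}(C)=\mathrm{LFail}(C^0)+\mathrm{LFail}(C^1).\tag{2}$$
By induction on $W(C)$, no other function satisfies these conditions. This is [HLL00, Theorem 4].

The Counting Constraint Satisfier looks only at the sizes of classes.

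**Algorithm CCS.** This is *SCS* with its first test replaced by $|F_t[x_t,0]|<\mathrm{LFail}(C_t^0)$. □

Its guarantee [HLL00, Theorem 9] follows from the counting invariant used there.

**Theorem 3** *If* $|F|<\mathrm{LFail}(C)$*, then $CCS(C,F)$ guarantees $C$ on $F$.*

**Proof** We maintain $|F_t|\le W(C_t)$. Correct predictions preserve this, and so do false positives, by the first test. A false negative removes at least $W(C_t^0)+1$ functions, leaving at most $W(C_t^1)$ by (1). As $F_t$ contains the target, $C_t$ is never empty, and so it contains $(0,0)$. □

## 3 Linear Constraints

Here we apply Theorem 2 to a loss of $a$ per false positive and $b$ per false negative.

### 3.1 Definitions, Notation, and Basic Results

By symmetry we may assume $b\ge a>0$. Let $LIN(v)$ be the constraint $aM_++bM_-\le v$. The least loss that can be guaranteed on all classes of size $n\geq 1$ is
$$\mathrm{LC}_{a,b}(n)=\min\{v:\mathrm{LFail}(LIN(v))>n\}.$$
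Give the letter 0 cost $a$ and the letter 1 cost $b$. By Theorem 2, $\mathrm{LC}_{a,b}(n)$ is the cost of the $n$th cheapest binary word. Counting words by cost is a well-studied problem in coding with unequal letter costs; see [CG01].

Let $\alpha>1$ be the solution of $\alpha^{-a}+\alpha^{-b}=1$. It exists and is unique because the left side decreases continuously from 2 to 0 on $[1,\infty)$. For completeness we include [HLL00, Theorem 16], with essentially its original proof.

**Lemma 4** *For $v\ge-b$,* $\ \alpha^v<\mathrm{LFail}(LIN(v))\le\alpha^{v+b}$.

**Proof** For $-b\le v<0$ the middle expression is 1, and both inequalities hold. For $v\ge0$, all three expressions obey $g(v)=g(v-a)+g(v-b)$, by (2) and the choice of $\alpha$. The result follows by induction on $W(LIN(v))$. □

### 3.2 General loss

The following is [HLL00, Theorem 27], with the same constants.

**Theorem 5** *For $b\ge a>0$ and every integer $n\ge1$,*
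$$\min\left\{a(n-1),\frac{b\ln n}{2\ln(1+b/a)}\right\}\le \mathrm{LC}_{a,b}(n)\le\min\left\{a(n-1),\frac{2b\ln n}{\ln(1+b/a)}\right\}.$$

**Proof** Write $v=\mathrm{LC}_{a,b}(n)$. The words consisting only of 0s show that $v\le a(n-1)$, and Lemma 4 gives $v\le\log_\alpha n$. If $v<b$, no word containing a 1 has cost at most $v$, so $v=a(n-1)$. If $v\ge b$, Lemma 4 gives $n<\alpha^{v+b}\le\alpha^{2v}$. Hence
$$\min\{a(n-1),\tfrac12\log_\alpha n\}\le v\le\min\{a(n-1),\log_\alpha n\}.\tag{3}$$

To estimate $\alpha$, put $r=b/a\ge1$ and $q=\alpha^{-b}\in(0,1)$, so that $q=(1-q)^r$. Bernoulli's inequality states that $(1-q)^s\ge1-sq$ for $s\ge1$ and for $s\le0$. Taking $s=r$ and $s=-r$ yields
$$q\ge1-rq\qquad\text{and}\qquad 1/q\ge1+rq\ge(1+r)q.$$
Therefore $\sqrt{1+r}\le 1/q\le1+r$, that is,
$$\tfrac12\ln(1+r)\le b\ln\alpha\le\ln(1+r).$$
Substituting into (3) proves the theorem. □
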